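\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks
\def\hat{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{With Surrogate Outcomes, a Dose-Response Curve Can Be\\ Easier to Estimate Than Any of Its Values}
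\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When primary outcomes (labels) are scarce, surrogate outcomes reduce the variance of a dose-response estimate at a fixed dose. We ask whether they are worth more for the whole curve than for any one of its values, and show that they can be. We determine the minimax integrated risk, up to constants and for all labeled and unlabeled sample sizes, when the curve and the outcome regression are H\"older smooth and the law of the surrogates satisfies overlap but need not be smooth. The rate has five regimes and can be polynomially faster than the minimax rate at every fixed dose. In one Lipschitz example, $n^{5/6}$ labels among $n$ units give the same rate for the curve as $n$ labels would, while at each fixed dose the surrogates do not improve the rate at all. The optimal estimator learns from the unlabeled data which doses should share their labels, and its nuisance errors are of doubly robust form.
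\end{abstract}

\section{Introduction}

Studies with a continuous treatment often measure the outcome of interest on only a small share of their units. A dose-finding trial may have biomarkers for all patients and long-term follow-up for few. A pricing experiment may have clicks for all customers and lifetime revenue for few. The plentiful short-term measurements are called surrogates. What such a study reports is usually a plot of the entire dose-response curve.

Surrogates have been studied mostly for binary treatments \citep{prentice,athey,kallus}. \citet{zeng} brought them to continuous treatments, building on the doubly robust methods of \citet{kennedy17} and \citet{bonvini}. They smooth a pseudo-outcome over doses and show that, at a fixed dose, the result behaves like an oracle that knows the nuisance functions. Surrogates lower the constant in its variance. See \citet{sui} for related inference at a fixed covariate value, and \citet{huang} for policy learning.

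For a whole regression function, \citet{xia} impute the missing labels and bound the error by the full-data rate plus an imputation error. The closest minimax result is that of \citet{su}, who allow a scalar surrogate to have an arbitrary law. They show that the better of imputation and labeled-only regression is optimal up to logarithms. In their model, surrogates improve the exponent only if the regression on dose and surrogate together can be learned faster than the curve itself.

In this paper, we ask whether the whole curve can be easier to estimate than its value at a given dose. In ordinary H\"older regression the two problems have the same rate. Suppose that about $m$ of $n$ units are labeled and that the surrogate distributions at different doses overlap. Let the curve be $\alpha$-smooth. Let the outcome regression be $\beta$-smooth in the dose, with $\beta>\alpha\vee\frac12$, and $\gamma$-smooth in $d$ covariates and surrogates. Put $\kappa=1/\beta+d/\gamma$. We prove that the minimax $L_2$ rate is
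\begin{equation}\label{eq:rate}
r^*=r_0\wedge(r_1\vee r_2\vee r_3\vee r_4),
\end{equation}
where
\[
r_0=m^{-\frac1{2+1/\alpha}},\quad r_1=m^{-\frac1{2+1/\beta}},\quad r_2=n^{-\frac1{2+1/\alpha}},\quad
r_3=n^{-\frac2{\kappa+1/\alpha}},\quad r_4=m^{-\frac14}\,n^{-\frac{2-1/\beta}{4\kappa}}.
\]
The oracle of \citet{zeng} cannot improve on the labeled-only rate $r_0$, and the usual imputation bound contains the term $m^{-1/(2+\kappa)}$. Once $n$ is a large enough power of $m$, $r^*$ is polynomially smaller than both. If $\kappa>2+1/\alpha$, there is also a range of sample sizes in which $r^*$ is polynomially smaller than $r_0$ while no estimator improves on $r_0$ at any fixed dose. To our knowledge the rate \eqref{eq:rate}, the regimes $r_3$ and $r_4$, and this separation are new.

Several ingredients come from other fields. Learning features from an unlabeled second view goes back at least to \citet{kakade}; see \citet{meunier} for instrumental variables. The fact that one singular subspace of a sparsely sampled matrix can be learned when the other cannot is known from block models \citep{feldman,florescu} and matrix completion \citep{cai,cao}. We also use undersmoothing with separate samples \citep{newey} and robust estimation direction by direction \citep{catoni,lugosi}. Our lower bounds perturb two nuisance functions by dependent random signs, as in \citet{robins} and \citet{kennedy24}. To obtain $r_4$ we couple those signs through a majority vote.

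Section \ref{sec:setup} fixes notation and Section \ref{sec:model} states the model. Section \ref{sec:est} gives the estimator and the main theorems. Section \ref{sec:ex} works through examples, and Section \ref{sec:disc} lists what remains open. Proofs are in the appendix.

\section{Setup and Notation}\label{sec:setup}

\subsection{Data Structure}

We observe $n$ independent copies of $\bZ=(\bV,A,\bS,R,RY)$. Here $\bV$ holds the covariates, $A\in[0,1]$ is the dose, $\bS$ holds the surrogates, and $R$ indicates whether the outcome $Y\in[-1,1]$ is seen. Write $\bX=(\bV,\bS)\in[0,1]^d$ and $U=(A,\bX)$. There is at least one surrogate, and $\bV$ may be empty. The expected number of labels is of order $m$, where $1\le m\le n$.

\subsection{Estimand and Nuisance Functions}

The target is $\theta(a)=\E[Y^a]$. The nuisance functions are those of \citet{zeng}: the treatment density $\pi(a|\bv)$ and
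\[
\rho(U)=\Pb(R=1|U),\qquad \mu(U)=\E[Y|U,R=1],\qquad \tau(A,\bV)=\E[\mu(U)|A,\bV].
\]
We also write $q(\bx|a)=p(\bv)\,p(\mathbf s|a,\bv)$, where $p$ denotes a Lebesgue density.

For functions, $\|\cdot\|$ and $\ip\cdot\cdot$ refer to Lebesgue $L_2$. For operators, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Fix $C_0\ge2$. A function on $[0,1]$ is \emph{$\alpha$-smooth} if its derivatives of order at most $k=\lceil\alpha\rceil-1$ are bounded by $C_0$ and the last is H\"older of order $\alpha-k$ with constant $C_0$. It is \emph{$\infty$-smooth} if it is constant. The constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on $(\alpha,\beta,\gamma,d,C_0)$.

\section{Identification and Model}\label{sec:model}

\begin{assumption}[Identification]\label{a:id}
For every $a$: $(Y,\bS)=(Y^a,\bS^a)$ when $A=a$; $(Y^a,\bS^a)$ is independent of $A$ given $\bV$; and $R$ is independent of $Y^a$ given $\bV$, $\bS^a$ and $A=a$.
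\end{assumption}

\begin{assumption}[Overlap]\label{a:ov}
The functions $\pi$, $q$ and $n\rho/m$ take values in $[1/C_0,C_0]$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:sm}
The curve $\theta$ is $\alpha$-smooth. With the other arguments held fixed, $\mu$ is $\beta$-smooth in $a$ and $\gamma$-smooth in each coordinate of $\bx$. Here $0<\alpha,\gamma<\infty$ and $\alpha\vee\frac12<\beta\le\infty$.
\end{assumption}

By Theorem 1 of \citet{zeng}, the first two assumptions give
\[
\theta(a)=\E[\tau(a,\bV)]=\int\mu(a,\bx)\,q(\bx|a)\,d\bx .
\]
No smoothness is asked of $q$, $\pi$ or $\rho$. The condition $\beta>\alpha$ says that the surrogates carry the roughest part of the response to dose. The case $\beta=\infty$ is the surrogacy condition of \citet{prentice} for conditional means. If instead $\beta\le\alpha$, the submodel $q\equiv1$, $\mu(a,\bx)=\theta(a)$ shows that $r_0$ cannot be improved.

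For a design $(\pi,\rho)$ obeying Assumption \ref{a:ov}, let $\cP$ be the set of laws with that design that satisfy the three assumptions. The benchmark in \citet{zeng} is a linear smoother of the true pseudo-outcome
\[
\varphi(\bZ)=\Big\{\frac{R(Y-\mu)}{\rho}+\mu-\tau\Big\}\frac{p(A)}{\pi(A|\bV)}+\theta(A).
\]
This benchmark gains nothing in rate from the surrogates.

\begin{prop}\label{p:oracle}
Let $\widetilde\theta(a)=\sum_i w_i(a;A_1,\dots,A_n)\varphi(\bZ_i)$ for any weights $w_i$. Then $\sup_{\cP}\E\|\widetilde\theta-\theta\|^2\gtrsim r_0^2$.
\end{prop}

To do better, the weights have to depend on more than the doses.

\section{Doubly Robust Spectral Estimation}\label{sec:est}

We first show that fine details of $\mu$ can affect the curve in only a few directions. We then estimate those directions without labels and analyze the resulting estimator.

Let $\hat\mu,\hat\tau,\hat\pi,\hat\rho$ be pilot estimates from separate data, treated as fixed. We require that $|\hat\mu|,|\hat\tau|\le1$ and that $\hat\pi$ and $n\hat\rho/m$ lie in $[1/C_0,C_0]$. When the design is known, take $\hat\pi=\pi$, $\hat\rho=\rho$ and $\hat\mu=\hat\tau=0$.

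\subsection{Spectral Characterization}

Set
\[
\epsilon=r_1\vee r_2\vee r_3\vee r_4,\qquad \Lambda=1+\log(1/\epsilon),\qquad J=\lceil\log_2(1/\epsilon)\rceil,\qquad L=2^{\lceil J/\alpha\rceil}.
\]
All polynomials below have degree at most $p_0$ in each variable, where $p_0$ is the least integer no smaller than the finite members of $\{\alpha,\beta,\gamma\}$. Cut the dose interval into $L$ equal \emph{bins}. Let $\cF$ be the space of piecewise polynomials on the bins, with orthogonal projection $\Pi$ and projection kernel $\Pi(a,a')$.

At level $j=0,\dots,J$, cut the dose interval into $B_j=2^{\lceil j/\beta\rceil}$ equal \emph{blocks}, each a union of bins. Cut each coordinate of $\bx$ into $2^{\lceil j/\gamma\rceil}$ equal pieces. This gives nested partitions of $[0,1]^{d+1}$ into $K_j\asymp2^{j\kappa}$ \emph{cells}. Let $\cE_j$ be the space of piecewise polynomials on these cells and $P_j$ the projection onto it. Put $\Delta_0=P_0$ and $\Delta_j=P_j-P_{j-1}$. Fix orthonormal bases $\Phi$ of $\cF$ and $\Psi_j$ of $\cE_j$, written as column vectors, whose elements are each supported on one bin or cell. Define
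\[
Tg(a)=\int g(a,\bx)\,q(\bx|a)\frac{\pi(a|\bv)}{\hat\pi(a|\bv)}\,d\bx,\qquad M=\Pi T,\qquad G_j=MP_jM^*.
\]
With a known design, $\theta=T\mu$. The operator $G_j$ on $\cF$ measures how similar the surrogate distributions are at two doses in the same block. It does not involve $Y$.

\begin{prop}\label{p:spec}
We have $\tr G_j\lesssim B_j$. Suppose that $\sigma>0$ and that a self-adjoint $\hat G$ satisfies
\begin{equation}\label{eq:rel}
|\ip f{(\hat G-G_j)f}|\le\tfrac12\ip f{G_jf}+\tfrac12\sigma^2\|f\|^2\qquad\text{for all }f\in\cF.
\end{equation}
Let $W$ project onto the eigenvectors of $\hat G$ with eigenvalue above $\sigma^2$. Then
\[
\rank W\lesssim B_j/\sigma^2,\qquad \|(I-W)MP_j\|\le\sqrt3\,\sigma .
\]
\end{prop}

The rank bound involves neither $L$ nor $K_j$, and it explains the two new rates. The detail $\Delta_j\mu$ has size at most of order $2^{-j}$. Suppose we estimate its effect on the curve from the labels in the range of $W$ and ignore it elsewhere. The variance is about $B_j/(m\sigma^2)$ and the squared bias about $4^{-j}\sigma^2$. The best trade-off is $2^{-j}(B_j/m)^{1/2}$, which is of order $r_4^2$ at the level where cells begin to outnumber units. Beyond that level most cells are empty. Yet $G_j$ can still be estimated from pairs of units that share a cell, as long as $LK_j\lesssim n^2$. This last condition gives $r_3$.

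\subsection{Estimation Procedure}

Let $D_1,\dots,D_4$ be independent samples of size $n$. Splitting one sample in four changes $m$ and $n$, and hence all rates, only by constant factors. For a function $g$ of one observation, define
\[
\hat M_kg=\frac1n\sum_{i\in D_k}\frac{\Pi(\cdot,A_i)\,g(\bZ_i)}{\hat\pi(A_i|\bV_i)},\qquad
\widetilde Y=\hat\mu(U)+\frac{R\{Y-\hat\mu(U)\}}{\hat\rho(U)} .
\]
Then $\E\hat M_kg=Mg$ when $g$ is a function of $U$. We use two estimators of $G_j$, each with its own noise level $\eta_j$. Below, $C_1$ is a sufficiently large constant.

\emph{Product estimator.} Let $\hat G_j$ be the self-adjoint part of $(\hat M_1P_j)(\hat M_2P_j)^*$, and let $\eta_j=C_1\Lambda^2(L+\sqrt{LK_j})/n$.

\emph{Clipped estimator.} Draw independent $N_1,N_2\sim\mathrm{Poisson}(n/2)$. Form $\hat M_k'$ like $\hat M_k$, using the first $N_k\wedge n$ units of $D_k$ and the factor $2/n$. For $f\in\cF$ put
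\[
\xi_c(f)=\sum_{\psi\in\Psi_j\text{ on cell }c}\ip f{\hat M_1'\psi}\ip f{\hat M_2'\psi},\qquad
\hat g(f)=\sum_c[\xi_c(f)]_\lambda,\qquad \lambda=\frac{B_j}n\sqrt{\frac{K_j}L},
\]
where $[\cdot]_\lambda$ clips to $[-\lambda,\lambda]$. For each block, take a smallest $1/4$-net of the unit vectors of $\cF$ supported there. Let $\hat G_j$ be a block-diagonal self-adjoint operator minimizing the largest value of $|\ip f{\hat G_jf}-\hat g(f)|$ over these nets. Let $\eta_j=C_1\sqrt{LK_j}/n$. The only purpose of this estimator is to remove a logarithm.

\begin{algorithm}[t]
\caption{Doubly Robust Spectral Estimation}\label{alg}
Let $j_0$ be the largest $j\le J$ with $K_j\le n$.
\begin{enumerate}
\item \emph{Dose directions, from $D_1,D_2$.} If $K_j\le m$, set $W_j=I$ and $\sigma_j=0$. Otherwise compute $\hat G_j$, by the product estimator if $j\le j_0$ and by the clipped estimator if $j>j_0$. Let $W_j$ project onto its eigenvectors with eigenvalue above
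\[
\sigma_j^2=\eta_j+2^j\big\{B_j(1\wedge K_j/n)/m\big\}^{1/2}.
\]
Let $W$ project onto the span of the ranges of $W_j$, $j_0<j\le J$. If $j_0=J$, then $W=0$.
\item \emph{Undersmoothed regression, from $D_3$.} Call a cell \emph{good} if the empirical Gram matrix of its basis functions is at least $I/(2C_0^2)$. Starting at level $0$, replace a cell of level $j<j_0$ by its subcells of level $j+1$ whenever all of them are good. Let $\check\mu$ be the polynomial least squares fit of $\widetilde Y$ on each final cell. Set $\check\mu=0$ if the level-$0$ cell is not good.
\item \emph{Combination, from $D_4$.} With $\hat\theta_0(a)=n^{-1}\sum_{i\in D_4}\hat\tau(a,\bV_i)$ and $\hat b=\Pi\hat\theta_0-\hat M_4\hat\tau$, form
\[
\hat\theta_{\rm dr}=\hat M_4\widetilde Y+\hat b,\qquad
\hat\theta_{\rm imp}=\sum_{j\le j_0}W_j\hat M_4\Delta_j\check\mu+\hat b .
\]
Return $\hat\theta=W\hat\theta_{\rm dr}+(I-W)\hat\theta_{\rm imp}$, clipped to $[-1,1]$.
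\end{enumerate}
If $r_0\le\epsilon$, return instead $\hat\theta_{\rm dr}$ computed with $L=\lceil m^{1/(2\alpha+1)}\rceil$.
\end{algorithm}

Algorithm \ref{alg} gives the procedure. Its component $\hat\theta_{\rm dr}$ is a series analogue of the estimator of \citet{zeng}. We use it only in the directions where imputation may be biased, and the unlabeled data tell us which directions those are.

\subsection{Theoretical Results}

\subsubsection{Minimax Estimation Theory}

\begin{theorem}\label{t:upper}
Under Assumptions \ref{a:id}--\ref{a:sm}, Algorithm \ref{alg} satisfies
\[
\big(\E\|\hat\theta-\theta\|^2\big)^{1/2}\lesssim r^*+\|(\hat\rho/\rho-1)(\hat\mu-\mu)\|+\|(\hat\pi-\pi)(\hat\tau-\tau)\| .
\]
The same bound holds with the product estimator at every level, if $r_3$ is replaced throughout by $\{n/(1+\log n)^2\}^{-2/(\kappa+1/\alpha)}$.
\end{theorem}

The nuisance errors pair up as in Proposition 2 of \citet{zeng}, although here we need the $L_2$ norms of the products. The net in the clipped estimator has exponential size. The second version needs only least squares and eigendecompositions of polynomial size, and it loses a logarithm in $r_3$ alone.

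Our main result is that every term of $r^*$ is needed.

\begin{theorem}\label{t:minimax}
For all $1\le m\le n$ and every known design $(\pi,\rho)$ obeying Assumption \ref{a:ov},
\[
\inf_{\hat\theta}\sup_{\cP}\big(\E\|\hat\theta-\theta\|^2\big)^{1/2}\asymp r_0\wedge(r_1\vee r_2\vee r_3\vee r_4).
\]
\end{theorem}

The lower bound also applies when the design is unknown. Algorithm \ref{alg} is therefore optimal in observational studies whenever the two products in Theorem \ref{t:upper} are $O(r^*)$. The dimension $d$ enters the rate only through powers of $n$, so unlabeled units can pay its whole cost.

\subsubsection{Comparison with a Fixed Dose}

\begin{prop}\label{p:point}
For every $a_0\in[0,1]$,
\[
\inf_{\hat\theta}\sup_{\cP}\big(\E|\hat\theta-\theta(a_0)|^2\big)^{1/2}\gtrsim r_0\wedge(mn)^{-\frac1{2+1/\alpha+\kappa}} .
\]
\end{prop}

Comparing exponents in Theorem \ref{t:minimax} and Proposition \ref{p:point} answers our question.

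\begin{corollary}
Let $n\asymp m^t$ with $t\ge1$ fixed, and put
\[
t_{\rm curve}=\max\Big\{1,\ \frac{\kappa+1/\alpha}{2(2+1/\alpha)},\ \frac{\kappa(2-1/\alpha)}{(2+1/\alpha)(2-1/\beta)}\Big\},\qquad
t_{\rm point}=\frac\kappa{2+1/\alpha}.
\]
The minimax $L_2$ rate is polynomially faster than $r_0$ if and only if $t>t_{\rm curve}$. At every fixed dose, the minimax rate is no faster than $r_0$ if $t\le t_{\rm point}$. If $\kappa>2+1/\alpha$, then $t_{\rm curve}<t_{\rm point}$.
\end{corollary}

The two statements are compatible because the hard dose depends on the distribution. One narrow range of doses can shift the surrogates in a pattern of its own, which neither sample resolves. To affect the outcome, that pattern must correlate with $\mu$. If many dose ranges have such patterns, the patterns correlate with one another, and this can be seen without labels.

\section{Worked Examples}\label{sec:ex}

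First take $\alpha=\gamma=1$, $\beta=\infty$ and $d=4$. Table \ref{tab} lists the exponents given by our results. At $t=6/5$, that is $m=n^{5/6}$, the curve is estimated at the rate $n^{-1/3}$ of a fully labeled sample. At a fixed dose nothing beats $m^{-1/3}$. At $n=m^2$ the whole curve is estimated at the parametric rate in the number of labels. The imputation term $m^{-1/(2+\kappa)}$ is only $m^{-1/6}$ here.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
$t=\log n/\log m$ & $1$ & $6/5$ & $4/3$ & $2$\\
\midrule
Whole curve, minimax & $1/3$ & $2/5$ & $5/12$ & $1/2$\\
Fixed dose, at best & $1/3$ & $1/3$ & $1/3$ & $3/7$\\
Whole curve, oracle smoother at best & $1/3$ & $1/3$ & $1/3$ & $1/3$\\
\bottomrule
\end{tabular}
\caption{An entry $x$ stands for a root mean squared error of order $m^{-x}$.}\label{tab}
\end{table}

Next take $\alpha=1/2$, $\beta=\infty$, $\gamma=1$, $d=10$ and $n=m^2$. Then $r_0=m^{-1/4}$ and $r^*=r_3=m^{-1/3}$. Approximating $\mu$ to this accuracy takes $m^{10/3}$ cells, so almost all of them contain no unit, labeled or not.

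Finally take one surrogate and no covariates, with $\alpha=1$ and $\beta=\gamma=3/2$. In the model of \citet{su}, which has no overlap condition, the rate is no faster than $m^{-1/3}$ for any $n$. With overlap, Theorem \ref{t:minimax} gives $m^{-3/8}\vee n^{-1/3}$.

\section{Discussion}\label{sec:disc}

We found the minimax rate for a dose-response curve with scarce labels and overlapping surrogate distributions. Theory at a fixed dose can understate the value of surrogates by a power of the sample size. Conversely, Proposition \ref{p:point} shows that an accurate curve need not support equally accurate statements at a prespecified dose, or in the uniform norm.

Our tuning uses the smoothness indices, and we have not treated adaptation or finite-sample performance. We do not claim that the nuisance products in Theorem \ref{t:upper} are optimal when they exceed $r^*$. The rates in $L_p$ for $2<p<\infty$, and under weaker overlap, remain open.

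\appendix
\section{Background on Concentration and Approximation}

We use the following standard facts.

\medskip\noindent\textbf{(F1) Matrix Bernstein} \citep[Theorem 1.6]{tropp}. Let $X_i$ be independent $d_1\times d_2$ matrices with $\|X_i\|\le b$, and let $\sum\E X_iX_i^\top$ and $\sum\E X_i^\top X_i$ have norm at most $v$. With probability at least $1-(d_1+d_2)e^{-z}$, we have $\|\sum(X_i-\E X_i)\|\lesssim\sqrt{vz}+bz$.

\medskip\noindent\textbf{(F2) Clipping} (after \citealp{catoni}). Let $\xi_c$ be independent with $\sum\E\xi_c^2\le v$. With probability at least $1-2e^{-z}$, we have $|\sum[\xi_c]_\lambda-\sum\E\xi_c|\le v/\lambda+z\lambda$. To see this, apply $\exp([x]_1)\le1+x+x^2$ to $x=\pm\xi_c/\lambda$ and use Markov's inequality.

\medskip\noindent\textbf{(F3) Nets} \citep[Lemmas 5.2 and 5.4]{vershynin}. The unit sphere of $\mathbb R^\ell$ has a $1/4$-net of at most $9^\ell$ points. For symmetric $S$, the norm $\|S\|$ is at most twice the maximum of $|f^\top Sf|$ over any $1/4$-net.

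\medskip\noindent\textbf{(F4) The classical lower bound} (the argument of \citealp[Section 2.6.1]{tsybakov}). Let the law of the sample be indexed by $\vartheta$ in a H\"older ball on $[0,1]$ of order $\alpha$ and fixed radius. If the Kullback--Leibler divergences are at most $CN\|\vartheta-\vartheta'\|^2$ with $N\ge1$, the minimax $L_2$ rate for $\vartheta$ is $\gtrsim N^{-1/(2+1/\alpha)}$. For $\alpha=\infty$ this is the two-point bound.

\medskip\noindent\textbf{(F5) Piecewise polynomials.} Rescaling to the unit cube gives
\[
\Phi^\top\Phi\lesssim L,\qquad \Psi_j^\top\Psi_j\lesssim K_j,\qquad \sup_a\int g(a,\bx)^2d\bx\lesssim B_j\|g\|^2\quad(g\in\cE_j).
\]
The projection $P_j$ is a product of commuting one-dimensional projections, each bounded in the uniform norm. Taylor's theorem in one variable at a time then gives $\|\mu-P_j\mu\|_\infty\lesssim2^{-j}$. Likewise $\|\theta-\Pi\theta\|\lesssim L^{-\alpha}$.

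\section{Proofs}

The density $\pi q$ of $U$ lies in $[C_0^{-2},C_0^2]$. We use this without comment.

In all lower bounds, $Y\in\{-1,1\}$ has mean $\mu(U)$ given $(U,R)$, and $c_0\le1/2$ is a small constant chosen last. We fix a nonzero $C^\infty$ function $\psi_0$ with $|\psi_0|\le1$, compactly supported in $(0,1)^d$, whose integral along the last (surrogate) coordinate is always zero. All perturbations of $q\equiv1$ are built from $\psi_0$, so they leave $\bV$ uniform and the law of $(\bV,A)$ unchanged. Generating $\bV,A,\bS,Y,R$ in turn with independent randomness makes Assumption \ref{a:id} hold.

\subsection{Proof of Proposition \ref{p:oracle}}

Let $\vartheta$ range over the H\"older ball of order $\alpha$ and radius $1/2$, and take
\begin{equation}\label{eq:sub}
\mu=c_0\psi_0(\bx),\qquad q=1+\vartheta(a)\psi_0(\bx),\qquad\text{so that}\quad\theta=c_0\|\psi_0\|^2\vartheta .
\end{equation}
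These laws lie in $\cP$. We have $\E[\varphi|A]=\theta(A)$ and $\Var(\varphi|A)\ge\E[\Var(\varphi|U,R)|A]\ge cn/m$. Given the doses, the risk of a linear smoother depends only on these means and variances, and it increases with the variances. It is thus at least the risk of the same smoother in Gaussian regression with mean $\theta$ and variance $cn/m$. There (F4) applies with $N=m$. \qed

\subsection{Proof of Proposition \ref{p:spec}}

The kernel of $T$ is bounded, so $\|M\|\lesssim1$. A cell has $\bx$-volume $B_j/K_j$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:col}
\|M\psi\|^2\lesssim B_j/K_j\qquad(\psi\in\Psi_j).
\end{equation}
Summing gives $\tr G_j=\|MP_j\|_F^2\lesssim B_j$. By \eqref{eq:rel}, every unit $f$ in the range of $W$ has $\ip f{G_jf}\ge\sigma^2/3$. Hence $\rank W\le3\tr G_j/\sigma^2$. Again by \eqref{eq:rel}, every unit $f$ orthogonal to that range has $\|P_jM^*f\|^2=\ip f{G_jf}\le3\sigma^2$. \qed

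\subsection{Proof of Theorem \ref{t:upper}}

Put $e=(\rho/\hat\rho-1)(\mu-\hat\mu)$ and $e'(a)=\E[\{(\pi/\hat\pi-1)(\tau-\hat\tau)\}(a,\bV)]$. Their norms are bounded, up to constants, by the two products in the theorem. Direct calculation gives
\begin{equation}\label{eq:dr}
\begin{gathered}
\E[\widetilde Y|U]=\mu+e,\qquad \E[\widetilde Y^2|U]\lesssim n/m,\\
M\mu+\E\hat b=\Pi(\theta+e'),\qquad \E\|\hat b-\E\hat b\|^2\lesssim L/n .
\end{gathered}
\end{equation}
So $\hat M_4\widetilde Y$ has mean $M(\mu+e)$ and variance $\lesssim1/m$ along each unit vector. For any projection $W$ independent of $D_4$, conditionally on $W$,
\begin{equation}\label{eq:W}
\E\|W(\hat M_4\widetilde Y-M\mu)\|^2\lesssim\rank(W)/m+\|e\|^2 .
\end{equation}
With $W=I$, the risk of $\hat\theta_{\rm dr}$ is $\lesssim L^{-2\alpha}+L/m+\|e\|^2+\|e'\|^2$. This settles the case $r_0\le\epsilon$.

Now let $\epsilon<r_0$. Since the output is clipped, we may assume that $\epsilon$ is below any fixed constant. We have $2^{-J}\asymp L^{-\alpha}\asymp\epsilon$, and the definition of $\epsilon$ gives
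\begin{equation}\label{eq:budget}
B_J/m\lesssim\epsilon^2,\qquad L/n\lesssim\epsilon^2,\qquad LK_J\lesssim n^2,\qquad r_4\le\epsilon .
\end{equation}
We need three lemmas.

\begin{lemma}\label{l:gram}
With probability $1-O(\epsilon^2)$, inequality \eqref{eq:rel} holds with $\sigma^2=\eta_j$ for the product estimator at all $j\le J$, and for the clipped estimator at all $j_0<j\le J$.
\end{lemma}

\begin{proof}
Fix $j$ and drop it from the notation.

\emph{Product estimator.} In the bases $\Phi$ and $\Psi$, write $\mathsf M$ for the matrix of $MP_j$. The matrix of $\hat M_kP_j$ is
\[
\mathsf M+\Xi_k=\frac1n\sum_{i\in D_k}\frac{\Phi(A_i)\Psi(U_i)^\top}{\hat\pi(A_i|\bV_i)} .
\]
These matrices are block diagonal over the dose blocks, and their dimensions are at most $\epsilon^{-C}$. Each probabilistic bound in this part fails with probability at most $\epsilon^3$.

Let $H$ be block diagonal, of the same shape as $\mathsf M^\top$, and independent of $D_k$. We claim
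\begin{equation}\label{eq:XH}
\|\Xi_kH\|\lesssim\|H\|\sqrt{\Lambda L/n}+\frac{\Lambda\sqrt L}n\sup_u|H^\top\Psi(u)| ,
\end{equation}
where $|\cdot|$ is the Euclidean norm. Apply (F1) to $X_i=\Phi(A_i)\Psi(U_i)^\top H/(n\hat\pi)$. Since $\Phi^\top\Phi\lesssim L$, we have $\|\sum\E X_i^\top X_i\|\lesssim L\|H\|^2/n$. Also
\[
\Big\|\sum\E X_iX_i^\top\Big\|\lesssim\frac1n\sup_a\int|H^\top\Psi(a,\bx)|^2d\bx .
\]
Each entry of $H^\top\Psi$ lies in $\cE_j$ and has norm at most $\|H\|$. At a given $a$, only $O(L/B)$ entries are nonzero. By (F5) the last display is also $\lesssim L\|H\|^2/n$, which proves \eqref{eq:XH}.

First take the blockwise polar decomposition $\mathsf M^\top=HG^{1/2}$, with $\|H\|\le1$. For unit $f$,
\[
|f^\top\Xi_k\mathsf M^\top f|\le\tfrac14f^\top Gf+\|\Xi_kH\|^2,\qquad
\|\Xi_kH\|^2\lesssim\Lambda L/n+\Lambda^2LK/n^2 .
\]
Next take $H=\Xi_2^\top$ and $k=1$. By (F1) and $\Lambda L\lesssim n$,
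\[
\|\Xi_2\|\lesssim\sqrt{\Lambda(L+K)/n}+\Lambda\sqrt{LK}/n\lesssim\sqrt{\Lambda(L+K)/n}.
\]
By the scalar Bernstein inequality, every cell holds $O(n/K+\Lambda)$ units of $D_2$. Only units in the cell of $u$ contribute to $(\mathsf M+\Xi_2)\Psi(u)$, each by $O(K\sqrt L/n)$. Hence $\sup_u|\Xi_2\Psi(u)|\lesssim\sqrt L(1+\Lambda K/n)$, and \eqref{eq:XH} gives
\[
\|\Xi_1\Xi_2^\top\|\lesssim\Lambda(L+\sqrt{LK})/n+\Lambda^2LK/n^2 .
\]
Now $\hat G-G$ is the symmetric part of $\Xi_1\mathsf M^\top+\mathsf M\Xi_2^\top+\Xi_1\Xi_2^\top$. Since $\sqrt{LK}\lesssim n$, inequality \eqref{eq:rel} follows for large $C_1$. There are $O(\Lambda)$ levels, so the total failure probability is $O(\epsilon^2)$.

\emph{Clipped estimator.} Here $K>n$. Outside an event of probability $2e^{-cn}$, the subsamples agree with untruncated Poisson samples, so we analyze those. Fix a unit $f$ supported on one block. The $\xi_c(f)$ are independent, they vanish outside the $K/B$ cells of that block, and their means sum to $\ip f{Gf}$. By \eqref{eq:col} and (F5),
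\[
\E\ip f{\hat M_k'\psi}^2=\ip f{M\psi}^2+\frac2n\E\frac{f(A)^2\psi(U)^2}{\hat\pi^2}\lesssim\frac BK+\frac Bn\lesssim\frac Bn .
\]
The two subsamples are independent, so $\sum_c\E\xi_c(f)^2\lesssim KB/n^2$. Let $\ell\asymp L/B$ be the dimension of $\cF$ on one block. Fact (F2) with $z=4\ell$ gives $|\hat g(f)-\ip f{Gf}|\lesssim\sqrt{LK}/n$ on all the nets, except with probability $2B9^\ell e^{-4\ell}\le2Be^{-\ell}$. Since $\ell\gtrsim\epsilon^{-(1/\alpha-1/\beta)}$, these probabilities sum over levels to $O(\epsilon^2)$. The operator $G$ is a candidate in the minimization that defines $\hat G$. So (F3) gives $\|\hat G-G\|\lesssim\sqrt{LK}/n$.
\end{proof}

\begin{lemma}\label{l:sum}
We have $\sum_{j\le J}2^{-j}\sigma_j\lesssim\epsilon$ and $\sum_{j\le J}\sigma_j\lesssim1$. On the event of Lemma \ref{l:gram},
\begin{equation}\label{eq:ranks}
\|(I-W_j)MP_j\|\lesssim\sigma_j,\qquad \frac1m\sum_{j\le J}(1\wedge K_j/n)\rank W_j\lesssim\epsilon^2 .
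\end{equation}
\end{lemma}

\begin{proof}
For $K_j>m$ we have $2^{-j}\sigma_j\lesssim x_j+y_j+\Lambda(y_j+z_j)1\{K_j\le n\}$, where
\[
x_j^4=4^{-j}B_j(1\wedge K_j/n)/m,\qquad y_j^2=4^{-j}\sqrt{LK_j}/n,\qquad z_j^2=4^{-j}L/n .
\]
We use \eqref{eq:budget} and the fact that $\Lambda^2\epsilon^{1+c}\lesssim\epsilon$ for each fixed $c>0$.

When $K_j>n$, $x_j^4\asymp2^{-j(2-1/\beta)}/m$. These terms decay geometrically, because $\beta>1/2$, and the $x_j$ sum to $O(r_4)$. When $K_j\le n$, $x_j^4\asymp2^{j(\kappa+1/\beta-2)}/(mn)$. If the exponent is positive, the sum is again $O(r_4)$. Otherwise each $x_j\lesssim(mn)^{-1/4}\lesssim\epsilon L^{-1/4}$.

Next, $y_j\asymp2^{j(\kappa/4-1)}L^{1/4}n^{-1/2}$. If $\kappa\le4$, each $y_j\lesssim\epsilon L^{-1/4}$. If $\kappa>4$, then $\sum y_j\lesssim y_J\lesssim\epsilon$, and for $K_j\le n$,
\[
y_j\lesssim(L/n^2)^{1/\kappa}(L/n)^{1/4-1/\kappa}\lesssim\epsilon^{1+(1/2-2/\kappa)} .
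\]
Finally, $K_j>m\ge\epsilon^{-2}$ gives $z_j\lesssim\epsilon^{1+2/\kappa}$. This proves the first claim, and the second follows from $2^J\lesssim1/\epsilon$.

If the product estimator is used at every level, the indicator above is dropped. The only new requirement is $\Lambda y_J\lesssim\epsilon$ when $\kappa>4$. The modified $r_3$ gives $\Lambda^2\sqrt{LK_J}\lesssim n$, which is this requirement.

The first part of \eqref{eq:ranks} is Proposition \ref{p:spec}. In the second part, levels with $K_j\le m$ contribute $\lesssim\sum LK_j/(mn)\lesssim L/n$. Any other level contributes
$\lesssim B_j(1\wedge K_j/n)/(m\sigma_j^2)\le4^{-j}\sigma_j^2$, by the definition of $\sigma_j$. Now apply the first claim.
\end{proof}

\begin{lemma}\label{l:reg}
Given the values $U_i$, $i\in D_3$, the fit $\check\mu\in\cE_{j_0}$ has covariance at most $(C/m)I$. Its conditional mean $\bar\mu$ satisfies $\E\|\bar\mu-\mu\|^2\lesssim4^{-j_0}+\|e\|^2$.
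\end{lemma}

\begin{proof}
The final partition depends only on the $U_i$. On a final cell with Gram matrix $\Gamma$, the coefficients have covariance at most $n^{-1}\sup\Var(\widetilde Y|U)\,\Gamma^{-1}\preceq(C/m)I$. Different cells are conditionally independent. This proves the first claim.

On a final cell $c$ of level $j$, the function $\bar\mu-P_j\mu$ is the least squares fit of $\mu-P_j\mu+e$. Least squares contracts the empirical norm, and $c$ is good. So, if $c$ holds $N_c$ units,
\[
\int_c(\bar\mu-\mu)^2\lesssim4^{-j}\Big(\frac1{K_j}+\frac{N_c}n\Big)+\frac1n\sum_{U_i\in c}e(U_i)^2 .
\]
In expectation, the last terms sum to $O(\|e\|^2)$, and the first terms at level $j_0$ sum to $O(4^{-j_0})$.

A final cell of level $j<j_0$ has a subcell that is not good, and it has $O(1)$ subcells. The entries of their Gram matrices are averages of variables with size and variance $O(K_j)$. By Bernstein's inequality this event has probability $\lesssim\exp(-cn/K_j)$. Also $\E(N_c/n)^2\lesssim K_j^{-2}$, since $K_j\le n$. By Cauchy--Schwarz, level $j$ contributes $\lesssim4^{-j}\exp(-c'n/K_j)$. Since $n/K_j\gtrsim2^{\kappa(j_0-j)}$, these contributions sum to $O(4^{-j_0})$. The level-$0$ cell fails to be good with probability $\lesssim\exp(-cn)\lesssim4^{-j_0}$.
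\end{proof}

\begin{proof}[Completion of the proof]
The complement of the event in Lemma \ref{l:gram} adds $O(\epsilon^2)$ to the risk. Condition on the output of Step 1 within that event. Clipping only reduces the error, so we ignore it. By \eqref{eq:ranks}, $\rank(W)/m\lesssim\epsilon^2$. In view of \eqref{eq:dr} and \eqref{eq:W}, it remains to bound
\[
(I-W)\Big(\sum_{j\le j_0}W_j\hat M_4\Delta_j\check\mu-M\mu\Big)=(I-W)(E_1+E_2-E_3-E_4),
\]
where
\begin{align*}
E_1&=\sum_{j\le j_0}W_j\hat M_4\Delta_j(\check\mu-\bar\mu),& E_2&=\sum_{j\le j_0}W_j(\hat M_4-M)\Delta_j\bar\mu,\\
E_3&=\sum_{j\le j_0}(I-W_j)M\Delta_j\bar\mu,& E_4&=M(\mu-\bar\mu).
\end{align*}

\emph{The term $E_1$.} The $\Delta_j$ have orthogonal ranges, so Lemma \ref{l:reg} gives
\[
\E\|E_1\|^2\lesssim\frac1m\sum_{j\le j_0}\E\|W_j\hat M_4\Delta_j\|_F^2 .
\]
We have $\sum_j\|M\Delta_j\|_F^2=\tr G_{j_0}\lesssim B_J$. For unit $f\in\cF$, (F5) gives $\sum_{\psi\in\Psi_j}\Var\ip f{\hat M_4\psi}\lesssim K_j/n$. Summing over an orthonormal basis of the range of $W_j$, we obtain
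\[
\E\|E_1\|^2\lesssim\frac{B_J}m+\frac1m\sum_{j\le j_0}\frac{K_j}n\rank W_j\lesssim\epsilon^2 .
\]

\emph{The terms $E_2$ and $E_3$.} By (F5) and Lemma \ref{l:reg}, $(\E\|\Delta_j\bar\mu\|^2)^{1/2}\lesssim2^{-j}+\|e\|$ for $j\le j_0$. For fixed $g$, $\E\|(\hat M_4-M)g\|^2\lesssim L\|g\|^2/n$. Minkowski's inequality and Lemma \ref{l:sum} give
\[
(\E\|E_2\|^2)^{1/2}+(\E\|E_3\|^2)^{1/2}\lesssim\sum_{j\le j_0}(\epsilon+\sigma_j)(2^{-j}+\|e\|)\lesssim\epsilon+\|e\| .
\]

\emph{The term $E_4$.} If $j_0=J$, Lemma \ref{l:reg} suffices. Otherwise write
\[
\mu-\bar\mu=(\mu-P_J\mu)+\sum_{j_0<j\le J}\Delta_j\mu+(P_{j_0}\mu-\bar\mu).
\]
For $j>j_0$ the range of $W$ contains that of $W_j$, so $\|(I-W)MP_j\|\lesssim\sigma_j$. The last summand lies in $\cE_{j_0+1}$. Therefore
\[
(\E\|(I-W)E_4\|^2)^{1/2}\lesssim2^{-J}+\sum_{j>j_0}2^{-j}\sigma_j+\sigma_{j_0+1}(2^{-j_0}+\|e\|)\lesssim\epsilon+\|e\| .\qedhere
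\]
\end{proof}

\subsection{Proof of Theorem \ref{t:minimax}}

The upper bound is Theorem \ref{t:upper} with the known design, after splitting the sample. If $m$ is bounded, the zero estimator suffices.

For the lower bound, (F4) with $q\equiv1$, $\mu=\mu(a)$ and $N=m$ gives $r_1$. The same fact applied to \eqref{eq:sub} with $N=n$ gives $r_2$. It remains to prove the bound $\varepsilon:=r_0\wedge(r_3\vee r_4)$ when $\varepsilon\ge r_1\vee r_2$. We may assume that $\varepsilon$ is small, since otherwise $m$ is bounded and $r_1\gtrsim1$.

\medskip\noindent\textbf{Step 1: Scales.} For an amplitude $\delta\le1$, cut the dose interval into $B=\lceil\delta^{-1/\beta}\rceil$ blocks and $[0,1]^d$ into $k=\lceil\delta^{-1/\gamma}\rceil^d$ cubes. This gives $K=Bk\asymp\delta^{-\kappa}$ cells. Cut the middle half of each block into $\nu$ bins of width $h=1/(2B\nu)$. At least one of two cases applies.

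\emph{Case I: $\varepsilon\le r_3$.} Take $\delta=\varepsilon$ and $\nu=\lceil\varepsilon^{-1/\alpha}/B\rceil$. Then $h\asymp\varepsilon^{1/\alpha}$ and $n^2h\lesssim K$. Since $\varepsilon\ge r_2$, we also have $nh\gtrsim1$.

\emph{Case II: $\varepsilon\le r_4$.} Define $\delta$ by $\delta^{2-1/\beta}=m\varepsilon^4$. The inequalities $r_1\le\varepsilon\le r_4$ say that $\varepsilon\le\delta\le n^{-1/\kappa}$. Let $\nu$ be the least odd integer with $\nu\ge(\delta/\varepsilon)^2$. Then $h\asymp1/(m\varepsilon^2)$.

In both cases, using $\varepsilon\le r_0$,
\begin{equation}\label{eq:scales}
\varepsilon\lesssim h^\alpha,\qquad mh\varepsilon^2\lesssim1,\qquad n\lesssim K .
\end{equation}

\medskip\noindent\textbf{Step 2: The prior.} Give each bin $l$ an independent uniform sign $\omega_l$. Independently for each cell $c$, draw a sign $u_c$ and signs $\zeta_{lc}$, one for each bin in its block. In Case I, $u_c$ is uniform and every $\zeta_{lc}=u_c$. In Case II, the $\zeta_{lc}$ are independent and uniform, and $u_c$ is their majority. Thus in Case II the data without labels will carry no information on $\omega$.

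Let $s=\E[u_c\zeta_{lc}]$. In Case I, $s=1$. In Case II, $s$ is the probability that $\nu-1$ uniform signs tie, so $s\asymp\nu^{-1/2}$. In both cases $\delta s\asymp\varepsilon$.

Let $\psi_c$ be $\psi_0$ rescaled to the cube of $c$. Let $g_l$ be a fixed smooth bump with values in $[0,1]$, rescaled to bin $l$. Let $\chi_c$ be such a bump rescaled to the block of $c$ and equal to one on its middle half; if $\beta=\infty$, take $\chi_c\equiv1$. Set
\[
q=1+c_0\sum_c\sum_l\omega_l\zeta_{lc}\,g_l(a)\psi_c(\bx),\qquad \mu=c_0\delta\sum_cu_c\,\chi_c(a)\psi_c(\bx).
\]
Here and below, $l$ and $c$ belong to the same block. Then
\[
\theta=c_0^2\|\psi_0\|^2\delta\sum_l\omega_ls_l\,g_l,\qquad s_l=\frac1k\sum_cu_c\zeta_{lc}.
\]
Let $\Omega$ be the event that $|s_l-s|\le s/2$ for all $l$. It is certain in Case I. In Case II,
\[
ks^2\asymp k/\nu=2Kh\gtrsim n/(m\varepsilon^2)\ge\varepsilon^{-2}.
\]
There are $O(\varepsilon^{-1/\alpha})$ bins, so Hoeffding's inequality gives $\Pb(\Omega^c)\le1/8$. For small $c_0$, the choice of $B$ and $k$ makes $\mu$ as smooth as required. On $\Omega$, \eqref{eq:scales} makes $\theta$ $\alpha$-smooth. So on $\Omega$ the law lies in $\cP$.

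\medskip\noindent\textbf{Step 3: Flipping one sign.} Let $\omega$ and $\omega'$ differ only at bin $l$. We compare the laws of the data after averaging over $(u,\zeta)$. First let the sample size be $\mathrm{Poisson}(2n)$.

Let $Q$ be the law with $q\equiv1$ and $\mu\equiv0$. One observation has density $q\,(1+RY\mu)$ with respect to $Q$, and each cell keeps its probability $Q(c)\asymp1/K$. The data in different cells are therefore independent. The count $N$ in cell $c$ is Poisson with mean $2nQ(c)\asymp n/K\lesssim1$, whatever the signs.

Let $Q_c$ be $Q$ conditioned on $c$. Given $N$, the observations in $c$ have density
\[
p_\omega=\E_{u,\zeta}\prod_{i=1}^N(1+\omega_{l_i}\zeta_{l_ic}x_i)(1+u_cy_i)\ \ge\ 4^{-N}
\]
with respect to $Q_c^N$. Here $l_i$ is the bin of $A_i$,
\[
x_i=c_0g_{l_i}(A_i)\psi_c(\bX_i),\qquad y_i=c_0\delta R_iY_i\chi_c(A_i)\psi_c(\bX_i),
\]
and $x_i=0$ if $A_i$ is in no bin. Expand the product into $4^N$ terms indexed by the set $I_1$ of $x$-factors and the set $I_2$ of $y$-factors. The coefficient of a term is $\pm\E[u_c^{|I_2|}\prod_{i\in I_1}\zeta_{l_ic}]$. The flip changes a term only if $\zeta_{lc}$ occurs in it an odd number of times. Consider such a term.
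\begin{itemize}
\item If $I_2\ne\emptyset$, its coefficient is at most $s$ in absolute value. This is trivial in Case I. In Case II, changing $\zeta_{lc}$ reverses the sign of the integrand unless the other signs tie.
\item If $I_2=\emptyset$, its coefficient is zero in Case II. In Case I it is zero unless $|I_1|\ge2$.
\end{itemize}
Let $F$ be the event that some observation in $c$ falls in bin $l$, and $F'$ the event that some observation in $c$ is labeled. Let $\iota$ equal $1$ in Case I and $0$ in Case II. We have shown
\[
|p_\omega-p_{\omega'}|\lesssim4^Nc_0^2\,1_F\big(\varepsilon1_{F'}+\iota1\{N\ge2\}\big).
\]
Union bounds give $Q_c^N(F)\lesssim N/\nu$ and $Q_c^N(F\cap F')\lesssim N^2m/(n\nu)$. The squared Hellinger distance in cell $c$ is thus at most
\[
\E_N\!\int\frac{(p_\omega-p_{\omega'})^2}{p_\omega}dQ_c^N
\lesssim\frac{c_0^4}\nu\,\E\Big[64^N\Big(\frac{N^2m\varepsilon^2}n+\iota N1\{N\ge2\}\Big)\Big]
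\lesssim\frac{c_0^4}\nu\Big(\frac{m\varepsilon^2}K+\iota\frac{n^2}{K^2}\Big).
\]
Only the $k=2Kh\nu$ cells of one block are affected. By subadditivity, the total squared Hellinger distance is $\lesssim c_0^4(mh\varepsilon^2+\iota n^2h/K)\lesssim c_0^4$. For small $c_0$, the total variation distance is at most $1/4$. The Poisson sample has at least $n$ units with probability at least $1/2$. So with exactly $n$ units the distance is at most $1/2$.

\medskip\noindent\textbf{Step 4: Assouad's argument.} Given any estimator, let $\hat\omega_l$ be the sign of $\ip{\hat\theta}{g_l}$. By Step 3, $\Pb(\hat\omega_l\ne\omega_l)\ge1/4$ under the prior. On $\Omega$, each wrong sign costs a squared error $\gtrsim\varepsilon^2h$ on its bin. There are $1/(2h)$ bins, so
\[
\sup_\cP\E\|\hat\theta-\theta\|^2\gtrsim\varepsilon^2h\sum_l\big\{\Pb(\hat\omega_l\ne\omega_l)-\Pb(\Omega^c)\big\}\gtrsim\varepsilon^2 .
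\]
This completes the proof. \qed

\subsection{Proof of Proposition \ref{p:point}}

Let $\varepsilon$ be the claimed bound, and put $h=\varepsilon^{1/\alpha}\le b=\varepsilon^{1/\beta}$. Cut $[0,1]^d$ into $k=\lceil\varepsilon^{-1/\gamma}\rceil^d$ cubes, with bumps $\psi_c$ and independent uniform signs $\zeta_c$. Let $\chi$ be smooth with values in $[0,1]$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $g(a)=\chi(2(a-a_0)/h)$. For $\omega=\pm1$ set
\[
q=1+c_0g(a)\sum_c\zeta_c\psi_c(\bx),\qquad \mu=\omega c_0\varepsilon\,\chi\Big(\frac{a-a_0}b\Big)\sum_c\zeta_c\psi_c(\bx).
\]
Then $\theta=\omega c_0^2\|\psi_0\|^2\varepsilon g$. These laws lie in $\cP$, and the two values of $\theta(a_0)$ differ by a constant times $\varepsilon$.

Reveal $\zeta_c$ for every cube that contains a unit with $|A_i-a_0|\le h$. The joint law of all $(U_i,R_i)$ and the revealed signs does not depend on $\omega$. Given these variables, the other signs are still independent and uniform, so the labels in their cubes have the same law under both hypotheses. In a revealed cube, a label matters only if $|A_i-a_0|\le2b$, and it then contributes divergence $\lesssim c_0^2\varepsilon^2$.

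The cube of unit $i$ is revealed either by $i$ itself or by another unit. So $i$ contributes with probability $\lesssim(m/n)(h+bnh/k)$. Since $b/k\asymp\varepsilon^\kappa$, the Kullback--Leibler divergence between the two mixtures is
\[
\lesssim c_0^2\big(m\varepsilon^{2+1/\alpha}+mn\,\varepsilon^{2+1/\alpha+\kappa}\big)\lesssim c_0^2 .
\]
Le Cam's two-point argument finishes the proof. \qed

\end{document}
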